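# Linear subspaces of quantum states with a fixed expectation value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure states with a fixed expectation value $\langle\psi|H|\psi\rangle=E$ do not form a linear space, but they contain large linear subspaces. We ask what a typical one looks like. For $E$ not an eigenvalue of $H$, we condition a Haar-random $r$-dimensional subspace of $\mathbb C^n$ on all of its states having energy $E$. We find its average state exactly, in terms of non-intersecting lattice paths, and prove that expectation values concentrate at a rate proportional to $r$ for every spectrum. If $r$ is proportional to $n$ and the spectrum satisfies a logarithmic moment bound, the average state is given asymptotically by the harmonic mean rule of Müller, Gross and Eisert, with their energy shift made complex. Finally, we consider translation-invariant finite-range systems on $m$ sites at positive temperature, with $r\approx e^{sm}$, $s>0$, and a unique Gibbs state of entropy density $s$. Typical states are then locally a mixture of that Gibbs state and the infinite-temperature state. They are thermal exactly when $s$ is the thermodynamic entropy density at energy $E$.

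## I. Introduction

A quantum system can "have energy $E$" in two ways. Its state may be supported on a spectral window near $E$, or it may merely lie on the manifold
$$M_E=\{\psi\in\mathbb C^n : \langle\psi|H|\psi\rangle=E,\ \|\psi\|=1\}.$$
The first reading leads to canonical typicality [2–4]. The second was studied by Müller, Gross and Eisert [1], who proved concentration of measure on $M_E$ under conditions on the spectrum. Their typical state is not a Gibbs state. It is proportional to $(H+z)^{-1}$, where the real shift $z$ makes $E+z$ the harmonic mean of the shifted levels.

One difference between the two readings is that $M_E$ is not closed under superposition. It does, however, contain the unit spheres of many subspaces. We ask: *what does a typical linear subspace of $M_E$ look like, and how does the answer depend on its dimension?*

Let $H$ have $q\ge1$ eigenvalues below $E$, $p\ge1$ eigenvalues above $E$, and none equal to $E$. All unit vectors of a subspace $V$ lie in $M_E$ if and only if its projector satisfies
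$$P_V(H-E)P_V=0.\tag{1}$$
Such subspaces exist in every dimension $r\le\min(p,q)$ and in no larger one [5]. There are two reasons to study random ones.

### A. Motivation 1: Random codes under a constraint

The probabilistic method in quantum information often needs a random subspace rather than a random state. Equation (1) is the Knill–Laflamme condition [6] for one operator. Work on higher-rank numerical ranges [5] describes when it can be satisfied. To use its solutions in a probabilistic argument, one needs their average behavior and a concentration inequality.

### B. Motivation 2: Statistical mechanics

For a lattice system at positive temperature, the largest possible dimension is $q$, and $\log q$ is the thermodynamic entropy. Varying $r$ therefore connects the mean energy ensemble, $r=1$, with subspaces as large as a microcanonical window. The energy constraint stays the same throughout.

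We know of no earlier study of this ensemble for $r>1$. For $r=1$, besides [1], Fine [7] found condensation onto the ground state, which White, Winer and Bernstein [8] recently analyzed in spin systems. Miller [9] considers random mixed states under the single constraint $\operatorname{Tr}\rho H=E$, whereas (1) consists of $r^2$ constraints.

Several of our tools are borrowed.

- Compressions of unitarily invariant random matrices are known to have determinantal densities [10].
- The path sums below, and their symmetry, occur in work of Morales, Pak and Panova [11].
- Switching loops between two dimer configurations is a standard device [12].
- Our loop equation has the form of the quadratic Bethe equations of Gaudin models [13], and our square-root solution is modelled on Richardson's treatment of the BCS model [14].
- Our uniqueness proof for that equation uses Carleman's method [15].

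## II. Main results and overview

Draw a Haar-random isometry $Y:\mathbb C^r\to\mathbb C^n$, condition on $\|Y^\dagger(H-E)Y\|\le\varepsilon$, and let $\varepsilon\to0$. Let $V$ be the range of $Y$, let $\psi$ be a uniformly random unit vector in $V$, and put
$$\rho_V=P_V/r,\qquad \bar\rho=\mathbb E\rho_V .$$
The law of $V$ is invariant under all unitaries commuting with $H$, so $\bar\rho$ is a function of $H$. For $r=1$ this law is the energy shell measure of [1, Sec. IV]. It differs in general from the Hausdorff measure used in the main theorems of [1], and all our results refer to the shell measure.

Label the levels below $E$ by $j=1,\dots,q$ and those above by $k=q+1,\dots,n$, in any order within each group. The index $l$ runs over all levels. To the cell $(j,k)$ of a $q\times p$ array we attach a weight and a state,
$$w_{jk}=\frac{(E_k-E)(E-E_j)}{E_k-E_j},\qquad \tau_{jk}=\frac{(E_k-E)|j\rangle\langle j|+(E-E_j)|k\rangle\langle k|}{E_k-E_j}.$$
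Thus $\tau_{jk}$ is the mixture of the two levels that has energy $E$.

A *path* moves by unit steps to the right or downwards. A *family* $\Gamma$ consists of $r$ disjoint paths, the $i$-th running from $(i,q+1)$ to $(q-r+i,n)$. Every family covers $r(n-r)$ cells.

**Theorem 1 (Average state).** *Draw a family $\Gamma$ with probability proportional to $\prod_{c\in\Gamma}w_c$. For every $1\le r\le\min(p,q)$,*
$$\bar\rho=\frac1{r(n-r)}\,\mathbb E\sum_{c\in\Gamma}\tau_c .$$
*In particular, if $r=\min(p,q)$, then $\bar\rho=\frac1{pq}\sum_{j,k}\tau_{jk}$.*

The average is also the typical behavior, with no condition on the spectrum.

**Theorem 2 (Concentration).** *There are universal constants $c,C>0$ such that, for all $H,E,r$ as above, all Hermitian $O$ with $\|O\|\le1$, and all $t>0$,*
$$\operatorname{Prob}\{|\operatorname{Tr}O\rho_V-\operatorname{Tr}O\bar\rho|>t\}\le Ce^{-crt^2}.$$
*The same bound holds with $\langle\psi|O|\psi\rangle$ in place of $\operatorname{Tr}O\rho_V$.*

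For a subsystem $A$, a $\frac12$-net of observables gives
$$\operatorname{Prob}\{\|\psi^A-\bar\rho^A\|_1>t\}\le C\,5^{|A|^2}e^{-crt^2/4}.\tag{2}$$
For $\psi$, the order $r$ in the exponent is optimal. Indeed, if $H-E=\operatorname{diag}(\mathbb 1_r,-\mathbb 1_r)$, each half of $\psi$ is uniform on a sphere in $\mathbb C^r$.

Our third theorem evaluates $\bar\rho$ in large dimension.

**Theorem 3 (Complex energy shift).** *For every non-integer $t\in(0,\min(p,q))$ there is a unique $z_t$ with $\operatorname{Im}z_t>0$ such that*
$$\sum_l\frac{E_l-E}{|E_l+z_t|}=0,\qquad \sum_l\frac{|E+z_t|}{|E_l+z_t|}=n-2t.\tag{3}$$
*Define*
$$\rho_*=\frac1{r(n-r)}\int_0^r|E+z_t|\;|H+z_t|^{-1}\,dt .$$
*Then $\|\bar\rho-\rho_*\|_1\to0$ along every sequence of systems with $n\to\infty$ in which $r/n$ is bounded away from zero and $\frac1n\sum_l\log^2|E_l-E|$ is bounded.*

By (3), $\rho_*$ has trace one and energy $E$ exactly. The second equation says that $|E+z_t|$ equals $1-2t/n$ times the harmonic mean of the numbers $|E_l+z_t|$. If we set $t=0$ and take $z>-\min_lE_l$ real, the two equations coincide and give the rule of [1]. For $t>0$ there are two conditions, and the shift needs an imaginary part to meet both.

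**Example 4.** Take the example of [1], namely $H=\operatorname{diag}(1,2,3)\otimes\mathbb 1_B$ and $E=\frac32$. Let $|B|\to\infty$ and $r/n\to\alpha\in(0,\frac13]$.

By (3), the three values of $|E+z_{ns}|/|E_l+z_{ns}|$ have the form $3(1-2s)\,(\frac12+x,\frac12-2x,x)$. Their inverse squares are the values at $1,2,3$ of a quadratic polynomial that equals one at $\frac32$. Hence $x=x_s$ is the unique root in $(0,\frac14)$ of
$$\frac3{(\frac12+x)^2}+\frac6{(\frac12-2x)^2}-\frac1{x^2}=72(1-2s)^2 .$$
So $\psi^A$ converges in probability to $\operatorname{diag}(\frac12+\bar x,\frac12-2\bar x,\bar x)$, where
$$\bar x=\frac1{\alpha(1-\alpha)}\int_0^\alpha(1-2s)\,x_s\,ds .$$
As $\alpha\to0$, we recover the value $\bar x=(\sqrt7-1)/12$ found in [1]. At $\alpha=\frac13$, Theorem 1 gives $\bar x=\frac18$.

## III. Implications for statistical mechanics

Let $H$ come from a translation-invariant finite-range interaction on a periodic cubic lattice of $m$ finite-dimensional sites, with $\operatorname{Tr}H=0$. Write $e_{\min}<0$ for the ground state energy density and $\omega_\infty$ for the maximally mixed state. Let $s(e)$ be the largest entropy density of a translation-invariant state of the infinite lattice with energy density $e$.

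We use two standard facts; see [16, Ch. IV] and [4, Sec. III A].

- **(a)** On $(e_{\min},0]$, the function $s$ is positive, continuous and strictly increasing. For $e_{\min}<e<0$, we have $\frac1m\log\#\{l:E_l\le me\}\to s(e)$.
- **(b)** Suppose that the maximum defining $s(e')$ is attained by a unique state $\omega'$. Then any translation-invariant states $\rho_m$ with $\operatorname{Tr}\rho_mH/m\to e'$ and $\liminf S(\rho_m)/m\ge s(e')$ converge locally to $\omega'$.

The state $\omega'$ is the Gibbs state with energy density $e'$. It is unique, for example, in one dimension and at high temperature.

**Theorem 5 (Lattice systems).** *Let $e_{\min}<e'\le e<0$, and assume that $\omega'$ is unique. Suppose that $E/m\to e$, $r\le q$ and $\frac1m\log r\to s(e')$. Then the reduction of $\psi$ to any fixed finite region converges in probability to the reduction of*
$$\frac e{e'}\,\omega'+\Big(1-\frac e{e'}\Big)\,\omega_\infty .$$

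The dimension of the subspace fixes the temperature of the cold component, and the energy fixes its weight. The ground state condensate known for $r=1$ [7, 8] is thus replaced by a thermal one.

If $e'<e$, the limit is not a Gibbs state. This is because the translation-invariant Gibbs states at one temperature form a face, and $\omega_\infty$ is a Gibbs state only at infinite temperature. The case $e'=e$ is the known entropy argument of [4]. The new content is the case $e'<e$.

*Proof.* Since $r\to\infty$, inequality (2) reduces the claim to the local convergence of $\bar\rho$. This state is translation invariant, has energy $E$, and satisfies $\bar\rho\le\mathbb 1/r$. If $e'=e$, fact (b) finishes the proof.

Now let $e'<e$. Order the levels increasingly and put
$$a_k=\frac{E_k-E}m,\quad b_j=\frac{E-E_j}m,\quad a=-e,\quad b=e-e'.$$
These numbers are bounded. Since $\operatorname{Tr}H^2/n=O(m)$, we have $a_k=a+o(1)$ for all but $o(n)$ columns. By (a), $q/n$ is exponentially small in $m$, and $b_i\to b$ uniformly for $\varepsilon r\le i\le r$, for each $\varepsilon>0$.

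Call the first cell of a path in each column an *entry cell*. A family has $r$ entry cells in every column. Apart from these, path $i$ has exactly one cell in each of the rows $i+1,\dots,q-r+i$. We may therefore divide the weights of entry cells by $ma_k$, and the other weights by $mb_j$, without changing the law of $\Gamma$. The new weights are $b_j/(a_k+b_j)$ for entry cells and $a_k/(a_k+b_j)\le1$ for the others.

Let $\Gamma_0$ be the family in which path $i$ follows row $i$ up to column $n-i+1$, descends to row $q-r+i$, and then moves right. Its non-entry cells lie in the last $r$ columns, so their new weights are bounded below by a constant $c_0\in(0,1)$.

Compare any family $\Gamma$ with $\Gamma_0$. By disjointness and induction on $i$, path $i$ always contains the cells $(q-r+i,k)$ with $k\ge n-i+1$. So its entry cells in columns $k>n-i+1$ are the same in both families. In any other column, its entry cell lies in a row $j\ge i$ and weighs at most as much as in $\Gamma_0$.

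Call such a cell *bad* if $b_j<b-\varepsilon$ and $a_k\ge a/2$. For large $m$ we have $b_i\ge b_r\ge b-\varepsilon/2$, so each bad cell costs a factor at most $1-\delta$, with $\delta=\delta(\varepsilon)>0$. There are at most $p^{rq}$ families. Hence
$$\operatorname{Prob}\{\Gamma\text{ has at least }\varepsilon rp\text{ bad cells}\}\le(p/c_0)^{rq}(1-\delta)^{\varepsilon rp}\to0,$$
because $q\log p=o(p)$.

Let $(j,k)$ be a uniformly chosen cell of the random family. With probability tending to one it is an entry cell. So the law of $k$ approaches the uniform law on $\{1,\dots,n\}$ in total variation, and $a_k\to a$ in probability. The last estimate and the inequality $b_j\le b_i$ give $b_j\to b$ in probability. By Theorem 1,
$$\bar\rho=\mathbb E\,\frac{a_k}{a_k+b_j}|j\rangle\langle j|+\mathbb E\,\frac{b_j}{a_k+b_j}|k\rangle\langle k| .$$
The second term is within $o(1)$ of $\frac b{a+b}\,\mathbb 1/n$ in trace norm. The first term is a function of $H$, and its trace tends to $\frac a{a+b}=e/e'$. After normalization it has energy density $e'+o(1)$ and operator norm $O(1/r)$. By (b), it converges locally to $\omega'$. ∎

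## IV. Invitation: a single state

For $r=1$, the populations $|\psi_l|^2$ are uniform on a polytope with vertices $\tau_{jk}$. This polytope is projectively equivalent to a product of two simplices, and Theorem 1 reflects the staircase triangulation of that product.

The following identity is the analytic form of the triangulation. Throughout, we write
$$y_l=\frac1{E_l-E},\qquad x_l=|y_l|,\qquad\text{so that}\quad w_{jk}=\frac1{x_j+x_k}.$$

**Lemma 6 (One path).** *The sum of $\prod_{c\in\gamma}w_c$ over all paths $\gamma$ from $(j_0,k_0)$ to $(j_1,k_1)$ equals*
$$\frac1{2\pi}\int_{\mathbb R}\ \prod_{j=j_0}^{j_1}\frac1{x_j-it}\ \prod_{k=k_0}^{k_1}\frac1{x_k+it}\ dt .$$
*If one product is empty and the other has at least two factors, the integral vanishes.*

*Proof.* The last claim follows by closing the contour in a half-plane without poles. For a single cell, the integral is $1/(x_j+x_k)$ by residues. In general, insert
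$$1=w_{j_0k_0}\big[(x_{j_0}-it)+(x_{k_0}+it)\big].$$
This removes the first row or the first column, which is the recursion obtained from the first step of the path. ∎

## V. Proofs of the main theorems

### A. The average state

The delta functions below denote the usual measures on regular level sets. Zero is a regular value of $Y\mapsto Y^\dagger(H-E)Y$ on the isometries, because at a solution $(H-E)Y$ has rank $r$ and is orthogonal to $Y$. So the law of $Y$ is proportional to $\delta(Y^\dagger(H-E)Y)\,dY$.

Let $G$ be a random $n\times r$ matrix of full rank, with law proportional to
$$e^{-\operatorname{Tr}G^\dagger G}\,\delta\big(G^\dagger(H-E)G\big)\,dG,$$
and put $M=GG^\dagger$.

**Lemma 7 (Gaussian lift).** *The range of $G$ has the law of $V$, and $\mathbb E[M\mid V]=(n-r)P_V$.*

*Proof.* Write $G=YW^{1/2}$ with $W=G^\dagger G$. Then $dG\propto(\det W)^{n-r}dW\,dY$, and the delta function contributes a factor $(\det W)^{-r}$. So $Y$ has the required law and is independent of $W$. The density of $W$ is proportional to $(\det W)^{n-2r}e^{-\operatorname{Tr}W}$. This is the complex Wishart law with mean $(n-r)\mathbb 1$. ∎

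**Lemma 8 (Populations).** *The diagonal of $M$ in the eigenbasis of $H$ has the law of $\sum_{c\in\Gamma}\eta_c\tau_c$. Here the $\eta_c$ are standard exponential variables, independent of each other and of $\Gamma$.*

*Proof.* Put $X=|H-E|^{1/2}G$. Denote its rows by $X_l$, and its blocks above and below $E$ by $X_+$ and $X_-$. Then $M_{ll}=x_l\|X_l\|^2$, and the partition function is
$$Z=\int e^{-\sum_lx_l\|X_l\|^2}\,\delta(X_+^\dagger X_+-X_-^\dagger X_-)\,dX .$$
It is symmetric in the $x_j$ and in the $x_k$.

Let $f_\pm$ be the densities of the images of the two Gaussian factors under $X_\pm\mapsto X_\pm^\dagger X_\pm$. Then $Z=\int f_+f_-\,dW$. Both densities are bounded and integrable, since $p,q\ge r$. Their Fourier transforms are constant multiples of $\prod_k\det(x_k+iT)^{-1}$ and $\prod_j\det(x_j+iT)^{-1}$.

Plancherel's theorem, Weyl's integration formula and Andréief's identity now give, up to factors independent of $x$,
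$$Z\propto\int_{\mathbb R^r}\prod_{\beta<\beta'}(t_\beta-t_{\beta'})^2\prod_\beta\phi(t_\beta)\,dt\ \propto\ \det\Big[\int t^{\beta+\beta'}\phi(t)\,dt\Big]_{\beta,\beta'=0}^{r-1},\tag{4}$$
where $\phi(t)=\prod_j(x_j-it)^{-1}\prod_k(x_k+it)^{-1}$. The integrals converge absolutely because $n\ge2r$.

By Lemma 6, the total weight of the paths from $(\beta,q+1)$ to $(q-r+\beta',n)$, for $1\le\beta,\beta'\le r$, is
$$\frac1{2\pi}\int\phi(t)\prod_{j<\beta}(x_j-it)\prod_{j>q-r+\beta'}(x_j-it)\,dt .$$
This also holds when $\beta>q-r+\beta'$: there is then no path, and the integrand is $O(t^{-2})$ with poles in only one half-plane.

The two polynomials in the integrand have degrees $\beta-1$ and $r-\beta'$, and their leading coefficients do not depend on $x$. So the determinant of these path weights is proportional to (4). By the Lindström–Gessel–Viennot lemma [17], it is also the total weight of all families. Thus $Z\propto\sum_\Gamma\prod_{c\in\Gamma}w_c$.

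Finally, replace $x_l$ by $x_l(1+t_l)$ with $t_l\ge0$. Since $(\tau_{jk})_{jj}=x_jw_{jk}$ and $(\tau_{jk})_{kk}=x_kw_{jk}$, we get
$$\mathbb E\,e^{-\sum_lt_lM_{ll}}=\mathbb E\prod_{c\in\Gamma}\Big(1+\sum_lt_l(\tau_c)_{ll}\Big)^{-1}.$$
This is the Laplace transform of the claimed law. ∎

*Proof of Theorem 1.* Take expectations in Lemmas 7 and 8. If $r=\min(p,q)$, then $r(n-r)=pq$, so $\Gamma$ covers the whole array. ∎

### B. Concentration

**Lemma 9.** *Let $L=\sum_lo_lM_{ll}$ with $o_l\in[-1,1]$. For $|\theta|\le\frac12$,*
$$\mathbb E\,e^{\theta(L-\mathbb EL)}\le e^{9rn^2\theta^2}.$$

*Proof.* The left side is convex in $o$, so we may assume that $o_l=\pm1$. By Lemma 8, $L$ has the law of $\sum_{c\in\Gamma}\eta_cg(c)$, where $g(c)=\sum_lo_l(\tau_c)_{ll}\in[-1,1]$. We have $\mathbb Ee^{u(\eta-1)}\le e^{u^2}$ for $|u|\le\frac12$. So averaging over the $\eta_c$ costs at most a factor $e^{rn\theta^2}$, and it remains to treat $\sum_{c\in\Gamma}g(c)$.

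Let $h(j,k)\in[0,r]$ count the paths that step from column $k$ to column $k+1$ in a row greater than $j$. Summation by parts gives
$$\sum_{c\in\Gamma}g(c)=\text{const}+\sum_{j<q,\ k<n}\kappa(j,k)\,h(j,k),\qquad \kappa(j,k)=g(j+1,k)-g(j,k+1).$$

We are free to order the rows and the columns. Sort them first by $o_l$ and then by energy. Each row or column then splits into a part where $g$ is constant and a part where it is monotone. So $g$ has total variation at most $4$ along it, and $\sum|\kappa|\le4n$.

We claim that each height $h=h(j,k)$ satisfies
$$\mathbb E\,e^{\lambda(h-\mathbb Eh)}\le e^{r\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{5}$$
Split each cell into an entrance and an exit, joined by an edge of weight $1/w_c$. Join each exit to the entrances of its right and lower neighbors by edges of weight one. Delete the entrances of the starting cells and the exits of the final cells. Families correspond to perfect matchings of this planar bipartite graph, with proportional weights.

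Superimpose two independent matchings, with heights $h$ and $h'$. The result consists of double edges and disjoint simple loops. Given the superposition, each loop is divided between the two matchings in one of two ways, uniformly and independently.

Counting crossings of the downward ray from $(j+\frac12,k+\frac12)$ shows that $h-h'$ is a sum of independent signs, one for each loop surrounding that point. All signs may be positive, while $h-h'\le r$. So there are at most $r$ such loops, and $\mathbb Ee^{\lambda(h-h')}\le(\cosh\lambda)^r$. Jensen's inequality gives (5).

By Hölder's inequality and (5), the centered sum $\sum\kappa\,(h-\mathbb Eh)$ has exponential moment at most $e^{r(4n\theta)^2/2}$. Together with the factor $e^{rn\theta^2}$, this proves the lemma. ∎

*Proof of Theorem 2.* We may assume that $t\le2$. Let $O_d$ be the diagonal part of $O$, so that $\operatorname{Tr}O\bar\rho=\operatorname{Tr}O_d\bar\rho$. Lemmas 7 and 9, Jensen's inequality and $n-r\ge n/2$ give
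$$\mathbb E\,e^{\lambda r\operatorname{Tr}O_d(\rho_V-\bar\rho)}\le e^{36r\lambda^2}\qquad(|\lambda|\le\tfrac12).$$
Hence $\operatorname{Prob}\{|\operatorname{Tr}O_d(\rho_V-\bar\rho)|>t\}\le2e^{-rt^2/144}$.

The law of $V$ is unchanged if we multiply the coordinates by independent signs $\epsilon_l$. After this operation, $\operatorname{Tr}(O-O_d)P_V$ becomes $\epsilon^TB\epsilon-\operatorname{Tr}B$, where $B_{ll'}=\operatorname{Re}\big(O_{ll'}(P_V)_{l'l}\big)$. We have $\|B\|_2^2\le r$, and $\|B\|\le1$ by Schur's bound for entrywise products. The Hanson–Wright inequality [18] states that
$$\operatorname{Prob}\{|\epsilon^TB\epsilon-\operatorname{Tr}B|>u\}\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|B\|_2^2},\frac u{\|B\|}\Big\}\Big).$$
Taking $u=rt$ proves the bound for $\rho_V$. The bound for $\psi$ follows from Lévy's lemma on the unit sphere of $V$. ∎

### C. The complex shift

We first solve (3) for general spectral distributions. We then prove Theorem 3 for evenly spread spectra, and extend it to all others by convexity.

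Let $\sigma$ be a probability measure on $\mathbb R\setminus\{0\}$, and let $\alpha_{\max}>0$ be the smaller of the masses of the two half-lines. For $\zeta$ in the upper half-plane, put $\xi(y)=\operatorname{sgn}(y)\,|y-\zeta|$ and consider
$$\int\frac{d\sigma}{\xi}=0,\qquad\int\frac{y\,d\sigma}{\xi}=1-2s.\tag{6}$$
If $\sigma$ is the empirical measure of the $y_l$, this is (3) with $t=ns$ and $\zeta=-1/(E+z)$. Indeed, $|y_l|/|y_l-\zeta|=|E+z|/|E_l+z|$.

Call $\sigma$ *regular* if it has a smooth, strictly positive density on a set $I=I_-\cup I_+$ and no mass elsewhere. Here $I_-\subset(-\infty,0)$ and $I_+\subset(0,\infty)$ are compact intervals.

**Lemma 10 (Existence of the shift).** *For each $s$, the system (6) has at most one solution $\zeta_s$. A solution depends smoothly on $s$ and persists continuously under weak perturbations of $\sigma$, and $|\zeta_s|$ increases with $s$. A solution exists for almost every $s\in(0,\alpha_{\max})$. It exists for every such $s$ if $\sigma$ is regular, and whenever $ns\notin\mathbb Z$ if $\sigma$ is the empirical measure of $n$ points.*

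*Proof.* Use the coordinates $\mu=\operatorname{Re}\zeta$ and $\varrho=|\zeta|^2$, so that $\xi^2=y^2-2\mu y+\varrho$. Put
$$\Phi=\int\frac{d\sigma}\xi,\qquad\Psi=\int\frac{y-\mu}{\xi}\,d\sigma,\qquad Q_i=\int\frac{y^i}{\xi^{3}}\,d\sigma\quad(i=0,1,2).$$
Then (6) reads $\Phi=0$, $\Psi=1-2s$, and we have $\partial_\mu\Phi=Q_1>0$.

Where $\Phi=0$, we have $Q_2+\varrho Q_0=2\mu Q_1$. Hence $4\varrho Q_0Q_2\le4\mu^2Q_1^2<4\varrho Q_1^2$. Along the curve $\Phi=0$, therefore,
$$\frac{d\Psi}{d\varrho}=\frac{Q_0Q_2-Q_1^2}{2Q_1}<0.\tag{7}$$
In particular, the Jacobian of (6) is nonzero at every solution. The integrands and their derivatives are bounded and continuous in $y$, so the implicit function theorem gives smoothness and persistence.

On the half-circle $|\zeta|=R$, the function $\Phi$ increases strictly with $\mu$. Let $\zeta(R)$ be its zero if there is one. Otherwise, put $\zeta(R)=R$ if $\Phi<0$ throughout, and $\zeta(R)=-R$ if $\Phi>0$ throughout. This defines a continuous curve.

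If $\zeta(R)$ is real, Fatou's lemma gives $\int d\sigma/|y-\zeta(R)|<\infty$. So the distribution function of $\sigma$ has derivative zero at that point. In particular the point is not an atom, and $\Psi(\zeta(R))$ is continuous in $R$.

On the two disjoint closed sets $\{\zeta(R)=R\}$ and $\{\zeta(R)=-R\}$, this function equals $1-2\sigma((0,R))$ and $1-2\sigma((-R,0))$ respectively. It is non-increasing on each of them, and strictly decreasing elsewhere by (7). Near any $R$ at most one of the two sets is present, so the function is non-increasing everywhere. This proves uniqueness and the monotonicity of $|\zeta_s|$.

By dominated convergence, $\Psi(\zeta(R))\to1$ as $R\to0$, and its limit as $R\to\infty$ is at most $1-2\alpha_{\max}$. So it takes every value $1-2s$ with $0<s<\alpha_{\max}$. The values taken at real points form a null set, because a function maps the points where its derivative vanishes to a null set.

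For an empirical measure, these exceptional values have $ns\in\mathbb Z$. For a regular measure, the real points $\zeta(R)$ lie outside $I$, so the exceptional values have $s\in\{0,\sigma(I_-),\sigma(I_+)\}$. ∎

In the next three statements, $\sigma$ is regular and $0<\alpha\le\alpha_{\max}$. We write $\xi_s$ for the function $\xi$ at $\zeta_s$, and
$$f[y,y']=\frac{f(y)-f(y')}{y-y'},\qquad\mathcal Hf(y)=\mathrm{p.v.}\!\int\frac{f(y')\,d\sigma(y')}{y-y'}.$$
We will identify the limiting populations through the system
$$u^2=u\,\mathcal H1-\mathcal Hu\ \text{ a.e. on }I,\qquad\int u\,d\sigma=0,\qquad\int yu\,d\sigma=\alpha(1-\alpha).\tag{8}$$

**Lemma 11 (An explicit solution).** *The function $u_*(y)=\int_0^\alpha ds/\xi_s(y)$ is smooth on $I$ and solves (8).*

*Proof.* Since $|\Phi|\to\infty$ as $\zeta$ approaches $I$, the points $\zeta_s$ stay a positive distance away from $I$. This gives smoothness. The two moment conditions follow by integrating (6) over $s$. Define
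$$U_s(y)=-\frac12\int\frac{\xi_s[y,y']}{\xi_s(y')}\,d\sigma(y').$$

The function $\ell=\frac12\partial_s\xi_s^2$ is affine in $y$, with slope $-\dot\mu$. Differentiating (6) gives $\int\ell\,\xi_s^{-3}d\sigma=0$ and $\int y\ell\,\xi_s^{-3}d\sigma=2$. Moreover,
$$\ell(y)\xi_s(y')^2-\ell(y')\xi_s(y)^2=-(y-y')\big[\dot\mu\,\xi_s(y')^2+\ell(y')(y+y'-2\mu)\big].$$
It follows that
$$\partial_sU_s(y)=\frac1{2\xi_s(y)}\int\frac{\dot\mu\,\xi_s(y')^2+\ell(y')(y+y'-2\mu)}{\xi_s(y')^3}\,d\sigma(y')=\frac1{\xi_s(y)} .$$

As $s\to0$, the points $\zeta_s$ remain bounded and $\Psi\to1$. The integrand of $\Psi$ is at most one, so every limit point of $\zeta_s$ has $\xi(y)=y-\mu$ on $I$. Thus $\xi_s[y,y']\to1$, and $U_s\to0$ by (6). Therefore $U_s=\int_0^sds'/\xi_{s'}$.

Finally,
$$\partial_s\int U_s[y,y']\,d\sigma(y')=\int(1/\xi_s)[y,y']\,d\sigma(y')=\frac{2U_s(y)}{\xi_s(y)}=\partial_sU_s(y)^2 .$$
Integrating over $(0,\alpha)$ gives the first equation of (8). ∎

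**Lemma 12 (Uniqueness).** *The system (8) has no other bounded real solution.*

*Proof.* Let $u$ be a bounded real solution and put $v=u-u_*$. Then $\mathcal Hv=\chi v$, where $\chi=\mathcal H1-u-u_*$ is real and locally bounded in the interior of $I$. Denote the density of $\sigma$ by $\sigma(y)$. Put $\vartheta=\arg(\chi+i\pi\sigma)\in(0,\pi)$ and
$$F(z)=\int\frac{v\,d\sigma}{z-y},\qquad K(z)=\exp\Big(\frac1\pi\int_I\frac{\vartheta(y)\,dy}{y-z}\Big).$$
Almost everywhere on $I$, the boundary values from above satisfy $F=(\chi-i\pi\sigma)v$ and $\arg K=\vartheta$. So $FK$ has real boundary values.

We use standard facts on Hardy spaces [19]. Near an interior point of $I$, the angle $\vartheta$ stays away from $0$ and $\pi$. On a small upper half-disc, $K$ therefore takes values in a sector of opening less than $\pi$, and so belongs to $H^{1+\delta}$ for some $\delta>0$. Since $v$ is bounded, $F$ belongs to every Hardy class of finite exponent there. Hence $FK\in H^1$, and the reflection principle continues it across $I$. Thus $FK$ is holomorphic except at the four endpoints.

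Both $F$ and $K$ are $O(1/|\operatorname{Im}z|)$ on bounded sets; for $K$ this holds because it maps the upper half-plane to itself. So the singularities are at most poles. To see this, bound the Laurent coefficients of $(z^2-\varepsilon^2)^2FK$ on a circle of radius $\varepsilon$ about the endpoint, taken as origin, and let $\varepsilon\to0$.

At height $\varepsilon$ above an endpoint, $|F|=O(\log\frac1\varepsilon)$. Since $0<\vartheta<\pi$, we have $|K|=O(1/\varepsilon)$ above a left endpoint and $|K|=O(1)$ above a right endpoint. So $FK$ has at most two poles, both simple.

The moment conditions in (8) give $FK=O(z^{-3})$ at infinity. A rational function with at most two poles and a triple zero vanishes identically. Hence $v=0$. ∎

A *quantile configuration* of $\sigma$ places the $q$ negative and the $p$ positive numbers $y_l$ at the midpoint quantiles of $\sigma$ on $I_-$ and $I_+$. Put
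$$N_l=(E_l-E)M_{ll},\qquad u_l=\mathbb EN_l/n=-\tfrac1n\,\partial_{y_l}\log Z .$$

**Proposition 13 (Evenly spread spectra).** *For quantile configurations with $q/n\to\sigma(I_-)$ and $r/n\to\alpha$,*
$$\frac1n\sum_l|u_l-u_*(y_l)|\to0 .$$

*Proof.* Constants may depend on $\sigma$. Lemma 7 shows that the $u_l$ are bounded, that $\sum_lu_l=0$, and that $\frac1n\sum_ly_lu_l=r(n-r)/n^2$.

*Step 1: a loop equation.* By (4), $Z$ is proportional to the integral of
$$\prod_{\beta<\beta'}(z_\beta-z_{\beta'})^2\prod_{\beta,l}(y_l-z_\beta)^{-1}$$
over $(i\mathbb R)^r$. Write $\langle\cdot\rangle$ for averages with this complex weight, and put $\Omega(y)=\sum_\beta(y-z_\beta)^{-1}$. Differentiating $Z$ gives
$$\mathbb EN_l=\langle\Omega(y_l)\rangle,\qquad\mathbb EN_l^2=\langle\Omega(y_l)^2-\Omega'(y_l)\rangle .$$
Multiply the weight by $(y-z_\beta)^{-1}$, differentiate in $z_\beta$, integrate, and sum over $\beta$. There are no boundary terms, so $\langle\Omega(y)^2\rangle=\sum_{l'}\langle\Omega[y,y_{l'}]\rangle$. At $y=y_l$, this becomes
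$$\mathbb E(N_l/n)^2=\frac1n\sum_{l'\ne l}\frac{u_l-u_{l'}}{y_l-y_{l'}}.\tag{9}$$

*Step 2: the variances are negligible.* Take $l,l'$ in the same interval with $d=y_{l'}-y_l>0$, and let $D=N_{l'}-N_l$. The weight defining $Z$ is $e^{-\sum y_lN_l}$, and exchanging the rows $X_l$ and $X_{l'}$ preserves the constraint. So the law of $D$ is $e^{-dD/2}$ times a symmetric measure. Its positive and negative parts therefore satisfy
$$\mathbb ED_+=\mathbb E[D_-e^{-dD_-}]\le\min\{\mathbb ED_-,1/d\}.$$
It follows that $u_l$ is non-increasing in $y_l$ on each interval, and that
$$\mathbb E|N_l-N_{l'}|\le\frac{Cn}{|l-l'|}+n|u_l-u_{l'}|,\tag{10}$$
where the points of each interval are numbered consecutively.

Divide each interval into blocks of about $b=n^{3/4}$ consecutive indices. By Lemma 9, the average of $N_l/n$ over a block has standard deviation $O(\sqrt n/b)$. By monotonicity, the oscillations of $u_l$ over the blocks have bounded sum. Comparing each $N_l$ with its block average through (10), we get
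$$\frac1n\sum_l\mathbb E\Big|\frac{N_l}n-u_l\Big|\le C\Big(\frac{\log b}b+\frac bn+\frac{\sqrt n}b\Big)\to0 .$$
By Lemma 8, $M_{ll}$ is dominated by a sum of $n$ standard exponential variables. So $N_l/n$ has bounded third moments, and Cauchy–Schwarz gives $\frac1n\sum_l\operatorname{Var}(N_l/n)\to0$.

*Step 3: the limit.* By Helly's theorem, every subsequence has a further subsequence along which the step functions $y_l\mapsto u_l$ converge to a bounded function $u$. Let $\varphi$ be smooth and compactly supported in the interior of $I$. Multiply (9) by $\varphi(y_l)/n$ and sum over $l$. By Step 2,
$$\frac1n\sum_l\varphi(y_l)u_l^2+o(1)=\frac1{n^2}\sum_{l\ne l'}u_l\Big(\frac{2\varphi(y_l)}{y_l-y_{l'}}-\varphi[y_l,y_{l'}]\Big).$$

On the support of $\varphi$, we have $\frac1n\sum_{l'\ne l}(y_l-y_{l'})^{-1}-\mathcal H1(y_l)\to0$ uniformly. This follows by pairing the terms $l'=l\pm i$ and using the smoothness of the quantile function. Hence
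$$\int\varphi u^2\,d\sigma=\int u\,(\varphi\,\mathcal H1+\mathcal H\varphi)\,d\sigma=\int\varphi\,(u\,\mathcal H1-\mathcal Hu)\,d\sigma,$$
because $\mathcal H$ is antisymmetric on $L^2(\sigma)$. So $u$ solves (8), and $u=u_*$ by Lemma 12. ∎

*Proof of Theorem 3.* Lemma 10 gives the existence and uniqueness of $z_t$. Both $\bar\rho$ and $\rho_*$ are diagonal. Choose signs $o_l$ with
$$\|\bar\rho-\rho_*\|_1=\sum_lo_l(\bar\rho-\rho_*)_{ll},$$
and let $\nu_n$ be the empirical measure of the pairs $(y_l,o_l)$. By the moment bound, it suffices to treat subsequences along which $r/n\to\alpha>0$ and $\nu_n\to\nu$ weakly on $(\mathbb R\setminus\{0\})\times[-1,1]$. The moment bound also makes $\log|y|$ uniformly integrable.

For $0\le\theta\le\frac12$, let $\sigma_\theta$ be the law of $y(1-\theta o)$ under $\nu$. Define
$$J(\nu,\theta,\alpha)=\int_0^\alpha ds\int\frac{o\,|y|\;d\nu(y,o)}{|y(1-\theta o)-\zeta_s(\sigma_\theta)|}.$$
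By (6), the inner integral is at most $2$ in absolute value. Lemma 10 and dominated convergence show that $J$ is jointly continuous. Also put
$$F_n(\theta)=\frac1{n^2}\log\frac{Z\big((y_l(1-\theta o_l))_l\big)}{Z\big((y_l)_l\big)}=\frac1{n^2}\log\mathbb E\,e^{\theta\sum_lo_lM_{ll}}.$$
By Lemma 7 and the definition of $\rho_*$,
$$F_n'(0)-J(\nu_n,0,r/n)=\frac{r(n-r)}{n^2}\,\|\bar\rho-\rho_*\|_1.\tag{11}$$
We claim that
$$F_n(\theta)\to\int_0^\theta J(\nu,\theta',\alpha)\,d\theta'.\tag{12}$$

To prove this, approximate $\nu$ by a law $\tilde\nu$ in three steps, keeping the sign of $y$.

1. Truncate $|y|$ to $[1/\Lambda,\Lambda]$, with $\Lambda$ large.
2. Add to $\log|y|$ a small independent variable with a smooth, compactly supported density.
3. With small probability, replace $o$ by $0$ and $|y|$ by a uniform variable on $[1/(4\Lambda),4\Lambda]$.

The mean changes in $\log|y|$ and $o$ can be made arbitrarily small. The resulting measures $\tilde\sigma_\theta$ are regular on a common set $I$, with densities smooth in $(y,\theta)$.

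We have $|\partial\log Z/\partial\log x_l|=\mathbb EM_{ll}\le n$, and $Z$ is symmetric within each group of levels. Match the points in increasing order, and replace the configuration $y_l(1-\theta o_l)$ by the quantile configuration of $\tilde\sigma_\theta$. As $n\to\infty$, this changes $n^{-2}\log Z$ by at most the mean change in $\log|y(1-\theta o)|$ between $\nu$ and $\tilde\nu$, plus $o(1)$.

The quantiles of $\tilde\sigma_\theta$ move with a smooth velocity field $v_\theta$. For smooth $f$, differentiating the $\tilde\sigma_\theta$-mean of a primitive of $f$ gives
$$\int fv_\theta\,d\tilde\sigma_\theta=-\int f\big(y(1-\theta o)\big)\,y\,o\,d\tilde\nu .$$
Let $u_*$ be the function of Lemma 11 for $\tilde\sigma_\theta$. By Proposition 13, along the quantile configurations,
$$\frac d{d\theta}\frac{\log Z}{n^2}=-\frac1n\sum_lu_l\,v_\theta(y_l)\ \longrightarrow\ -\int u_*v_\theta\,d\tilde\sigma_\theta=J(\tilde\nu,\theta,\alpha).$$
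The convergence is bounded. Integrating in $\theta$ and letting $\tilde\nu\to\nu$ proves (12).

Finally, $F_n$ is convex and $F_n(0)=0$, so $F_n'(0)\le F_n(\theta)/\theta$. Letting $n\to\infty$ and then $\theta\to0$, we obtain
$$\limsup F_n'(0)\le J(\nu,0,\alpha)=\lim J(\nu_n,0,r/n).$$
By (11), $\|\bar\rho-\rho_*\|_1\to0$. ∎

## VI. Exact sampling of the manifold

For $r=1$, the vector $\psi$ is $G/\|G\|$ up to a phase, so Lemma 8 gives an exact sampler for the energy shell measure on $M_E$. In the eigenbasis of $H$, it needs $O(pq)$ arithmetic operations.

**Algorithm 14.**

1. For every cell, compute the total weight of the paths from that cell to $(q,n)$, using the recursion in Lemma 6.
2. Starting at $(1,q+1)$, step right or down with probabilities proportional to these totals. Call the resulting path $\gamma$.
3. Draw independent standard exponential variables $\eta_c$. Take the populations $|\psi_l|^2$ proportional to the diagonal of $\sum_{c\in\gamma}\eta_c\tau_c$, and attach independent uniform phases.

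## VII. Conclusions

The linear subspaces of $M_E$ form an exactly solvable ensemble, in which expectation values concentrate for every spectrum once the dimension is large. When the subspace fills a fixed fraction of Hilbert space, and under the moment bound of Theorem 3, the harmonic mean rule of [1] survives with a complex energy shift. For the lattice systems of Theorem 5, a typical subspace is thermal exactly when its dimension is as large as the energy allows, on the exponential scale.

Three questions remain open. Theorem 2 covers expectation values rather than all Lipschitz functions of $V$. Theorem 3 gives no rate of convergence. We have also not treated the Hausdorff measure on the set of subspaces, which may lead to a different typical state when $r$ is proportional to $n$.
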